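\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{MSE}_{\mathrm{opt}}}
\newcommand{\ml}{\operatorname{MSE}_{\mathrm{ml}}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[4]

\begin{document}

\title{On the exact reconstruction of max-stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theorems of Kolmogorov, Szeg\H{o} and Shannon give three different conditions under which a stationary Gaussian field can be recovered without error from discrete observations. We study the same problems for max-stable fields with continuous paths. For extremal-$t$ fields, and for Brown--Resnick fields with bounded variogram, the decisive condition is that the spectral measure of the underlying Gaussian field be singular. If it is, then a lattice value is determined by its past, and Poisson sites of any intensity determine the whole field. So does every lattice if, in addition, the dimension is at least two and the correlation is isotropic and tends to zero. If it is not, then no lattice and no independent stationary design of finite intensity determines even one unobserved value, although the Gaussian field may be band-limited. This negative half also holds for unbounded variograms. For an arbitrary stationary max-stable field, generalized max-linear models on a fixed lattice can have vanishing error at an unobserved point only if the field has zero entropy.
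\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\citet{fz17} reconstruct a max-stable random field from its values on a grid by a \emph{generalized max-linear model}, and they show that the mean squared error (MSE) of a kernel version tends to zero as the grid is refined; see \citet{fhz15} for dimension one. Max-linear predictors go back to \citet{dr89,dr93}, and the choice of their weights was recently studied by \citet{mss26}. The best predictor of all is the conditional mean. For finitely many observations it can be obtained from the conditional distributions found by \citet{ws11} and \citet{de13}.

In this paper the grid is not refined. We let it extend over the whole space and ask when the error \emph{vanishes}. For a stationary Gaussian field the answers are classical. Let $f$ be the density of the absolutely continuous part of its spectral measure on $\Z^k$. One value is determined by all the others iff $\int 1/f=\infty$ \citep{ko41}. It is determined by its lexicographic past iff $\int\log f=-\infty$, which is Szeg\H{o}'s theorem in the form of \citet{hl58}. A band-limited field on $\R^k$ is determined by every sufficiently fine lattice, which is the sampling theorem, see \citet{ll59}. We refer to \citet{lr24} for the present state of this linear theory. We know of no counterpart of these criteria for max-stable fields. The deterministic processes of \citet{dr93} are defined by max-linear prediction alone.

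Our main result, Theorem \ref{the:dichotomy}, concerns extremal-$t$ fields, among them the model of \citet{sc02}, and Brown--Resnick fields with bounded variogram. For these fields exact interpolation, exact prediction and exact recovery from Poisson sites are equivalent. Each is possible iff the spectral measure of the underlying Gaussian field is singular. The density of the sites plays no role. In the nonsingular case every periodic or stationary design of finite intensity that is independent of the field fails, and this remains true for Brown--Resnick fields with unbounded variogram (Corollary \ref{cor:br}). In the singular case, if $k\ge2$ and the correlation is isotropic and tends to zero, an arbitrarily coarse lattice determines the field and even its whole Poisson representation (Theorem \ref{the:lattice}).

The reason for the difference from the Gaussian theory is as follows. A max-stable field is the upper envelope of infinitely many storms, and each site shows only one of them. We prove that an exact reconstruction of the envelope would also reveal the hidden parts of a storm. If the spectral measure is not singular, each storm has a positive number of degrees of freedom per unit volume, and there are not enough sites for all storms.

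Two further results need no Gaussian structure. Every exact reconstruction is the maximum of a max-linear formula and a function of the tail of the observations (Theorem \ref{the:form}). If generalized max-linear models on a lattice reconstruct one unobserved value of a stationary field with arbitrarily small error, then the field has zero entropy (Theorem \ref{the:maxlinear}). The converse is false.

Two cases remain open. We have no criterion for Brown--Resnick fields with unbounded variogram and singular spectral measure, where both kinds of behavior occur (Examples \ref{exam:smith} and \ref{exam:mixing}). For a general singular spectral measure we also do not decide which lattices determine the values between their points.

All random fields below are indexed by $\R^k$ and have continuous sample paths. A \emph{standard max-stable process} (SMSP) is a max-stable field $\bm\eta$ with margins $P(\eta_t\le x)=e^x$, $x\le0$. Errors are measured on this scale, while the proofs use $X_t:=-1/\eta_t$, which has unit Fr\'echet margins. By \citet{dh84} and \citet{ghv90} we may write
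\begin{equation}\label{eq:storms}
X_t=\max_{i\in\N}U_iZ^{(i)}_t,\qquad t\in\R^k.
\end{equation}
Here $U_1>U_2>\cdots$ are the points of a Poisson process on $(0,\infty)$ with intensity $u^{-2}\,du$. Independently of them, the $\bm Z^{(i)}$ are independent copies of a \emph{generator} $\bm Z\ge0$, which satisfies $E(Z_t)=1$ and has an integrable supremum on each compact set. For a finite set $B$ and $x_s>0$,
\begin{equation}\label{eq:fidi}
P(X_s\le x_s,\ s\in B)=\exp\Big(-E\Big(\max_{s\in B}Z_s/x_s\Big)\Big).
\end{equation}
We write $\vee$ for the pointwise maximum and $\bm X_A$ for $(X_s)_{s\in A}$. If $\bm X'$ is an independent copy of $\bm X$, then $\bm X\vee\bm X'$ is distributed as $2\bm X$.

The nonzero functions $U_i\bm Z^{(i)}$ are called \emph{storms}. They form a Poisson process whose intensity is the \emph{exponent measure} $\mu=\int_0^\infty P(u\bm Z\in\cdot\,)u^{-2}\,du$ on the nonzero continuous functions. The field is stationary iff $\mu$ is translation invariant, see, e.g., \citet{dk18}. If $P(\bm X\in\mathcal N)=0$, then the Mecke equation \citep[Theorem 4.1]{lp18} gives $\int P(\bm X\vee f\in\mathcal N)\,\mu(df)=0$. In other words,
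\begin{equation}\label{eq:insert}
\text{an almost sure property of $\bm X$ holds a.s.\ for $\bm X\vee f$, for $\mu$-a.e.\ $f$.}
\end{equation}

A \emph{lattice} $L$ is the set of integer combinations of a basis of $\R^k$. Its \emph{past} $L_-$ consists of the points whose first nonzero coordinate in that basis is negative. We put $Q_N:=[0,N)^k$, $N\in\N$.

\section{Exact reconstructions}

\subsection*{Errors and designs}

Let $\bm\eta$ be an SMSP, let $A\subset\R^k$ be countable and let $t\in\R^k$. The smallest error that any method can achieve is
\[
\opt(t,A):=E\Big(\big(\eta_t-E(\eta_t\mid\bm\eta_A)\big)^2\Big).
\]
By martingale convergence it is the limit of the optimal errors for finite grids increasing to $A$. We say that $A$ \emph{determines} $\eta_t$, or $X_t$, if $\opt(t,A)=0$. This means that $X_t$ is a.s.\ a measurable function of $\bm X_A$. If this holds for all $t$, then by continuity $A$ determines the whole sample path.

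A generalized max-linear model with grid $s_1,\dots,s_d\in A$ predicts $\eta_t$ by $\hat\eta_t=\max_i\eta_{s_i}/g_i$. The weights $g_i\ge0$ are normalized so that $\hat Z_t:=\max_ig_iZ_{s_i}$ has mean one. In particular $g_i\le1$, and on the Fr\'echet scale the predictor reads
\[
\hat X_t:=-1/\hat\eta_t=\max_{i=1,\dots,d}g_iX_{s_i}.
\]
Let $\ml(t,A)$ be the infimum of $E((\eta_t-\hat\eta_t)^2)$ over all such grids and weights. Clearly $\opt\le\ml$. If $\ml(t,A)=0$, then $\hat X_t\to X_t$ in probability along a sequence of these models.

A \emph{design} is a random locally finite set $\Pi\subset\R^k$ with three properties: it is independent of $\bm\eta$, it has a finite mean number of points in bounded sets, and its distribution is invariant under the translations of some lattice $\Gamma$. Lattices, other periodic sets and stationary point processes of finite intensity are designs. A random countable set $\Pi$ that is independent of $\bm\eta$ determines $\eta_t$ if almost all of its realizations do. Equivalently, $\eta_t$ is a.s.\ a measurable function of $(\Pi,\bm\eta_\Pi)$.

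\subsection*{The form of an exact reconstruction}

Let $c(t,s)$ be the largest $c\ge0$ with $X_t\ge cX_s$ a.s. It is also the largest $c$ with $Z_t\ge cZ_s$ a.s., because by \eqref{eq:fidi} both inequalities are equivalent to $E(Z_t\vee cZ_s)=1$. We have $c(t,s)\le1$, with equality iff $X_t=X_s$ a.s.

\begin{lemma}\label{lem:mask}
Let $B$ be finite, and let $y>0$ and $x_s>0$ satisfy $c(t,s)x_s<y$, $s\in B$. Then
\[
P\big(X_t<y,\ X_s>x_s\text{ for all }s\in B\big)>0.
\]
\end{lemma}

\begin{proof}
Each set $\{f:f_t<y,\ f_s>x_s\}$ has exponent measure $E((Z_s/x_s-Z_t/y)^+)$, which is positive since $y/x_s>c(t,s)$. With positive probability each of these finitely many sets contains a storm. Independently of that, $\{f:f_t\ge y\}$ contains no storm with probability $e^{-1/y}$.
\end{proof}

\begin{theorem}\label{the:form}
Let $\bm\eta$ be any SMSP and suppose that the countable set $A$ determines $\eta_t$. Then for every finite $B\subset A$ there is a measurable function $T_B\ge0$ of $\bm X_{A\setminus B}$ such that
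\begin{equation}\label{eq:form}
X_t=\Big(\max_{s\in B}c(t,s)X_s\Big)\vee T_B\qquad\text{a.s.}
\end{equation}
Consequently $X_t=\big(\sup_{s\in A}c(t,s)X_s\big)\vee T$ a.s., where $T$ is measurable with respect to the tail $\sigma$-field of $\bm X_A$.
\end{theorem}

\begin{proof}
Let $T_B$ be the lower endpoint of the conditional distribution of $X_t$ given $\bm X_{A\setminus B}$. Then `$\ge$' holds in \eqref{eq:form}. Suppose that the inequality is strict with positive probability.

Let $\tilde{\bm X}$ be a conditionally independent copy of $\bm X$ given $\bm X_{A\setminus B}$, so that the two fields agree on $A\setminus B$. On $\{X_t>T_B\}$ we have $P(\tilde X_t<X_t\mid\bm X)>0$. Moreover, $c(t,s)\tilde X_s\le\tilde X_t$ a.s. Hence, with positive probability,
\[
\tilde X_t<X_t\qquad\text{and}\qquad c(t,s)(X_s\vee\tilde X_s)<X_t,\quad s\in B.
\]
Take a further copy $\bm X'$, independent of $(\bm X,\tilde{\bm X})$. By Lemma \ref{lem:mask}, with positive probability we have in addition
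\[
X'_t<X_t\qquad\text{and}\qquad X'_s>X_s\vee\tilde X_s,\quad s\in B.
\]
On this event the fields $(\bm X\vee\bm X')/2$ and $(\tilde{\bm X}\vee\bm X')/2$ agree on all of $A$ and differ at $t$. Both are distributed as $\bm X$, so this contradicts the assumption on $A$.

For the last assertion let $B_n\uparrow A$ and put $T:=\liminf_nT_{B_n}$.
\end{proof}

\begin{cor}\label{cor:holes}
Let $\bm\eta$ be a stationary SMSP and $L$ a lattice. If $L\setminus\{0\}$ determines $\eta_0$, then $L\setminus B$ determines $\bm\eta_B$ for every finite $B\subset L$.
\end{cor}

\begin{proof}
If $c(t,s)=1$ for two different points of $L$, then the field has period $t-s$ and the claim is obvious. Otherwise, stationarity and Theorem \ref{the:form} give
\[
X_t=\Big(\max_{s\in B\setminus\{t\}}c(t,s)X_s\Big)\vee T^{(t)},\qquad t\in B,
\]
with functions $T^{(t)}$ of $\bm X_{L\setminus B}$. As a function of $\bm X_B$, the right hand side is a strict contraction in the maximum norm. Its unique fixed point $\bm X_B$ is therefore a measurable function of the $T^{(t)}$.
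\end{proof}

The Gaussian analogue is false. For the increments of a sequence of independent standard normal variables, one missing value can be recovered but two adjacent ones cannot.

\begin{exam}\label{exam:smith}
Let $\bm\eta$ be stationary with $P(Z_0>0,\ \sum_{s\in L}Z_s<\infty)>0$. This holds for Smith's model, which is the Brown--Resnick field with variogram $\abs t^2$. Then $L\setminus\{0\}$ does not determine $\eta_0$. Indeed, the functions $f$ with $f_0>0$ and $\sum_{s\in L}f_s<\infty$ have positive exponent measure. For such $f$ we have $\sum_sP(X_s<f_s)\le\sum_sf_s<\infty$, so $\bm X\vee f$ and $\bm X$ a.s.\ differ at only finitely many points of $L$. If $\eta_0$ were determined, then Corollary \ref{cor:holes} and \eqref{eq:insert} would give $X_0\vee f_0=X_0$ a.s.\ for almost all of these $f$. But $P(X_0<f_0)>0$.
\end{exam}

\section{Generalized max-linear models and entropy}

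\subsection*{Fields of zero entropy}

In this section $\bm\eta$ is an arbitrary stationary SMSP. For a level $x>0$ put $\xi_t:=1\{X_t>x\}$. Let $H$ denote Shannon entropy and let $h(p):=-p\log p-(1-p)\log(1-p)$. We say that $\bm\eta$ has \emph{zero entropy} if there is a lattice $L$ such that, for every level,
\begin{equation}\label{eq:zero}
H(\bm\xi_{L\cap Q_N})=o(N^k),\qquad N\to\infty.
\end{equation}
This says that the Kolmogorov--Sinai entropy of $\bm\eta_L$ vanishes.

We will use Fano's inequality in the following form. If each $\xi_s$, $s\in B$, agrees with a function of a discrete random element $\zeta$ outside an event of probability at most $\eps\le1/2$, then
\begin{equation}\label{eq:fano}
H(\bm\xi_B)\le H(\zeta)+\abs Bh(\eps).
\end{equation}
In particular it suffices to check \eqref{eq:zero} for rational levels. The next lemma is a standard entropy argument and does not use max-stability.

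\begin{lemma}\label{lem:entropy}
Suppose that $\bm\eta$ has zero entropy.
\begin{enumerate}[(i)]
\item The past of every lattice determines $\eta_0$.
\item An independent homogeneous Poisson process of any positive intensity determines the whole field.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a level and let $L$ satisfy \eqref{eq:zero}. The lattice $L/m$ is a union of $m^k$ translates of $L$, so it satisfies \eqref{eq:zero} by stationarity and subadditivity. If $s'$ is a point of $L/m$ closest to $s$, then $P(\xi_s\ne\xi_{s'})\le\eps_m$ for all $s$, where $\eps_m\to0$ by continuity and stationarity. For large $m$, \eqref{eq:fano} gives
\[
H(\bm\xi_{A\cap Q_N})\le o(N^k)+\abs{A\cap Q_N}h(\eps_m)
\]
for every locally finite $A$, and the first term does not depend on $A$. It follows that
\begin{equation}\label{eq:zero_design}
E\big(H(\bm\xi_{\Pi\cap Q_N})\big)=o(N^k)
\end{equation}
for every design $\Pi$. Here entropies are computed for a fixed realization of $\Pi$.

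For any lattice $L'$, the chain rule in lexicographic order gives
\[
H(\bm\xi_{L'\cap Q_N})\ge\abs{L'\cap Q_N}\,H(\xi_0\mid\bm\xi_{L'_-}).
\]
For a Poisson process $\Pi$ of intensity $\vartheta$, the chain rule and the Mecke equation give
\[
E\big(H(\bm\xi_{\Pi\cap Q_N})\big)\ge E\Big(\sum_{s\in\Pi\cap Q_N}H(\xi_s\mid\bm\xi_{\Pi\setminus\{s\}})\Big)=\vartheta N^kE\big(H(\xi_0\mid\bm\xi_\Pi)\big).
\]
By \eqref{eq:zero_design} both conditional entropies of $\xi_0$ vanish. As this holds for all rational levels, $X_0$ is determined in both cases. In the second case stationarity gives the same for every $X_t$.
\end{proof}

\subsection*{Max-linear models with vanishing error}

We show that an exact max-linear reconstruction either comes from an approximate period or can be based on rare high values. The entropy count in the second case is similar in spirit to the fact that approximately transitive transformations have zero entropy, see \citet{cw85}.

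\begin{theorem}\label{the:maxlinear}
Let $\bm\eta$ be a stationary SMSP. If $\ml(t,L\setminus\{t\})=0$ for some lattice $L$ and some $t\in\R^k$, then $\bm\eta$ has zero entropy. In particular, both conclusions of Lemma \ref{lem:entropy} hold.
\end{theorem}

\begin{proof}
Put $A:=(L-t)\setminus\{0\}$, so that $\ml(0,A)=0$. Let $\theta(s):=E(Z_0\vee Z_s)$ be the extremal coefficient. By \eqref{eq:fidi},
\[
P(\xi_0\ne\xi_s)=2\big(e^{-1/x}-e^{-\theta(s)/x}\big).
\]

Suppose first that $\inf_A\theta=1$. We claim that there are a lattice $L'$ and nonzero $v_j\in L'$ such that $\eps_j:=P(\xi_0\ne\xi_{v_j})\to0$ for every level. If the infimum is attained at $s$, take $v_j=s$ and any lattice containing $s$. Otherwise choose distinct $s_j\in A$ with $\theta(s_j)\to1$ and take $v_j=s_{j+1}-s_j\in L$. The chain rule along the lines with direction $v_j$ now gives, for fixed $j$,
\[
H(\bm\xi_{L'\cap Q_N})\le\abs{L'\cap Q_N}h(\eps_j)+O(N^{k-1}),
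\]
and \eqref{eq:zero} follows.

Suppose now that $\theta_*:=\inf_A\theta>1$, and fix $q\in(1/\theta_*,1)$. Each weight $g_i$ of a model $\hat X_0$ with grid in $A$ satisfies $X_0\vee\hat X_0\ge g_i(X_0\vee X_{s_i})$, and thus
\[
P(X_0\vee\hat X_0\le1)\le\exp(-g_i\theta_*).
\]
As $\hat X_0\to X_0$ in probability, the left hand side tends to $e^{-1}$. Eventually all weights are therefore at most $q$. By stationarity, every $X_v$ is a limit in probability of finite maxima $\max_sc_sX_s$ with $s\in v-t+L$ and $c_s\le q$. We substitute these approximations into one another. For every $j\in\N$, this shows that $X_0$ is a limit in probability of finite maxima
\begin{equation}\label{eq:small}
\hat X=\max_sc_sX_s,\qquad s\in L-jt,\quad 0\le c_s\le q^j.
\end{equation}

Fix a level $x$ and $\eps\in(0,1/4)$, and choose $\delta>0$ with $P(\abs{\log(X_0/x)}\le2\delta)\le\eps$. Given $j$, choose $\hat X$ as in \eqref{eq:small} with $P(|\log(\hat X/X_0)|>\delta)\le\eps$. Put $R:=xq^{-j}$ and
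\[
\zeta_s:=\big\lceil\delta^{-1}\log^+(X_s/R)\big\rceil,\qquad
\hat X^\circ:=\max_sc_sRe^{\delta\zeta_s}1\{\zeta_s>0\}.
\]
Then $\hat X^\circ\le e^\delta\hat X$. If $\hat X>x$, the maximum in \eqref{eq:small} is attained at a site with $X_s>R$, so that $\hat X^\circ>x$. Hence $\xi_0=1\{\hat X^\circ>x\}$ with probability at least $1-2\eps$. We translate this relation by the points of $L\cap Q_N$, which involves at most $(1+o(1))\abs{L\cap Q_N}$ of the variables $\zeta_s$. By \eqref{eq:fano},
\[
\limsup_{N\to\infty}\frac{H(\bm\xi_{L\cap Q_N})}{\abs{L\cap Q_N}}\le H(\zeta_0)+h(2\eps).
\]
The mean $a$ of $\zeta_0$ satisfies
\[
a=\sum_{n\ge0}P(X_0>Re^{\delta n})\le\frac1{R(1-e^{-\delta})}\to_{j\to\infty}0.
\]
The geometric distribution has maximal entropy for a given mean, so $H(\zeta_0)\le(1+a)\log(1+a)-a\log a\to0$. Let $j\to\infty$ and then $\eps\downarrow0$.
\end{proof}

\section{Max-stable fields based on Gaussian fields}

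\subsection*{The models}

Let $\bm W$ be a centered stationary Gaussian field with unit variance and correlation function
\[
r(t)=\int_{\R^k}e^{\mathrm i\langle t,\omega\rangle}\,\sigma(d\omega).
\]
The spectral measure $\sigma$ is \emph{singular} if it is concentrated on a Lebesgue null set. Let $\psi$ be one of the functions
\begin{equation}\label{eq:psi}
\psi(w)=c_\alpha(w^+)^\alpha,\quad\alpha>0,\qquad\text{or}\qquad\psi(w)=e^{\beta w-\beta^2/2},\quad\beta>0,
\end{equation}
where $c_\alpha$ is such that $E(\psi(W_0))=1$. In both cases $\psi^{-1}$ is well defined on $(0,\infty)$.

We call the stationary SMSP with generator $Z_t=\psi(W_t)$ \emph{Gaussian-based}. The first choice of $\psi$ gives the extremal-$t$ fields of \citet{op13}, with the model of \citet{sc02} at $\alpha=1$. The second gives the Brown--Resnick fields with bounded variogram.

For the negative result we admit the more general generators
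\begin{equation}\label{eq:product}
Z_t=Y_t\,\psi(W_t),
\end{equation}
where $\bm Y$ is independent of $\bm W$ and generates an arbitrary stationary SMSP. The exponent measure of \eqref{eq:product} is again translation invariant.

\subsection*{Singular spectral measures}

It is known that Gaussian fields with singular spectral measure have zero entropy, see \citet{dlr93}, and the next result can be deduced from this. We give a direct proof.

\begin{prop}\label{prop:singular}
A Gaussian-based SMSP with singular $\sigma$ has zero entropy.
\end{prop}

\begin{proof}
Fix a level $x$ and $\eps\in(0,1/4)$. With $b_i:=\psi^{-1}(x/U_i)$ we have $\xi_t=\max_i1\{W_t^{(i)}>b_i\}$. Choose $I$ such that $P(W_0^{(i)}>b_i\text{ for some }i>I)\le\eps$.

Given $\delta>0$, take a compact Lebesgue null set $K$ with $\sigma(K)\ge1-\delta^2$. Partition $\R^k$ into cubes of side $\delta/N$. The number $m$ of cubes that meet $K$ is $o(N^k)$, because their total volume tends to zero. For $t\in Q_N$, the function $e^{\mathrm i\langle t,\cdot\rangle}$ varies by at most $k\delta$ on each cube. In the spectral representation of $W_t$, replace this function by one of its values on each of the $m$ cubes and by zero elsewhere, and take the real part. We obtain linear combinations $\tilde W_t$ of $2m$ fixed real random variables with
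\[
E\big((W_t-\tilde W_t)^2\big)\le(k^2+1)\delta^2,\qquad t\in Q_N.
\]
For any $b$, the indicators of $W_t>b$ and $\tilde W_t>b$ differ with probability at most
\[
P\big(\abs{W_t-b}\le\sqrt\delta\big)+P\big(|W_t-\tilde W_t|>\sqrt\delta\big)\le\sqrt\delta+(k^2+1)\delta.
\]
Put $\tilde\xi_t:=\max_{i\le I}1\{\tilde W_t^{(i)}>b_i\}$. If $\delta$ is small enough, independently of $N$, then $P(\xi_t\ne\tilde\xi_t)\le2\eps$ on $Q_N$.

The vector of the $\tilde W^{(i)}_t-b_i$, $t\in\Z^k\cap Q_N$, lies in a fixed linear space of dimension at most $2m+1$. By the lemma of \citet{sa72}, its set of positive coordinates takes at most $\sum_{j\le2m+1}\binom{N^k}{j}=\exp(o(N^k))$ values. Since $I$ is fixed, \eqref{eq:fano} yields $H(\bm\xi_{\Z^k\cap Q_N})\le o(N^k)+N^kh(2\eps)$.
\end{proof}

\subsection*{Nonsingular spectral measures}

The converse rests on a count of degrees of freedom, as do the density theorems of \citet{la67}. Here the sites at which a storm is seen depend on the storm itself. The next lemma bounds what this dependence can contribute. It uses the familiar method of controlling a selection effect by entropy, cf.\ \citet{rz16}.

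\begin{lemma}\label{lem:count}
Let $\bm G$ be a centered Gaussian field, let $F$ and $F'$ be finite sets, and suppose that the covariance matrix of $\bm G_F$ has operator norm at most $C$. Let $V$ be a random subset of $F'$, which may depend on $\bm G$. Then
\[
\sum_{t\in F}E\Big(E(G_t\mid V,\bm G_V)^2\Big)\le8C\big(E(\abs V)+H(V)\big).
\]
\end{lemma}

\begin{proof}
By scaling let $C=1$. For $B\subset F'$ write $E(\bm G_F\mid V,\bm G_V)=\bm\phi_B$ on $\{V=B\}$, where $\bm\phi_B$ is a function of $\bm G_B$. With the Euclidean norm, put
\[
D_B:=\tfrac12\langle\bm G_F,\bm\phi_B\rangle-\tfrac38\norm{\bm\phi_B}^2.
\]
The sum to be bounded equals $E(\norm{\bm\phi_V}^2)=8E(D_V)$.

For fixed $B$, the vector $\bm m_B:=E(\bm G_F\mid\bm G_B)$ is Gaussian, and its covariance matrix has rank at most $\abs B$ and norm at most one. The residual $\bm G_F-\bm m_B$ is independent of $\bm G_B$, and its covariance matrix also has norm at most one. Integrating out the residual and completing the square, we find
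\[
E\big(e^{D_B}\big)\le E\Big(e^{\frac12\langle\bm m_B,\bm\phi_B\rangle-\frac14\norm{\bm\phi_B}^2}\Big)\le E\Big(e^{\frac14\norm{\bm m_B}^2}\Big)\le2^{\abs B/2}.
\]
With $\pi(B):=P(V=B)$ it follows that
\[
E\big(\pi(V)2^{-\abs V/2}e^{D_V}\big)\le\sum_B\pi(B)2^{-\abs B/2}E\big(e^{D_B}\big)\le1.
\]
Jensen's inequality gives $E(D_V)\le H(V)+E(\abs V)\log\sqrt2$.
\end{proof}

\begin{theorem}\label{the:negative}
Let $\bm\eta$ have a generator of the form \eqref{eq:product}, and suppose that $\sigma$ is not singular. Then for every design $\Pi$ and every $t\in\R^k$,
\[
E\big(\opt(t,\Pi\setminus\{t\})\big)>0.
\]
\end{theorem}

\begin{proof}
A translate of a design is a design, so we may take $t=0$. Suppose that $\Pi\setminus\{0\}$ determines $X_0$.

\emph{Step 1: Nearby sites are not needed.} Since $\sigma$ is not singular, $\abs{r(s)}<1$ for $s\ne0$. Thus $(W_0,W_s)$ has full support, and it is independent of $\bm Y$. As $\psi$ is unbounded and $P(Y_s>0)>0$, we get $c(0,s)=0$. Put $\Pi_n:=\Pi\setminus[-n,n]^k$. By Theorem \ref{the:form}, applied to the realizations of $\Pi\setminus\{0\}$, each $\Pi_n$ determines $X_0$. Hence there are measurable maps $\Psi_n$ with
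\begin{equation}\label{eq:far}
X_0=\Psi_n(\Pi_n,\bm X_{\Pi_n})\qquad\text{a.s.},\quad n\in\N.
\end{equation}

\emph{Step 2: A storm is determined even where it is hidden.} The measure $\sigma$ dominates $a1_S(\omega)\,d\omega$ for some $a>0$ and some bounded symmetric set $S$ of positive volume. We can therefore write $\bm W=\bm W'+\bm W''$ with independent stationary Gaussian fields, where $\bm W'$ has spectral density $a1_S$. The field $\bm W'$ is smooth, so $\bm W''$ is continuous. The covariance function $\kappa$ of $\bm W'$ satisfies $\kappa(0)>0$, and it vanishes at infinity by the Riemann--Lebesgue lemma.

Take $\bm X$, $\Pi$, $\bm W'$ and $\bm W''$ independent. We call $e=(y,\bm X,\bm W'',\Pi)$ an environment, where $y$ is a nonnegative continuous function. Let $M$ be the product of the exponent measure of $\bm Y$ and the distributions of $\bm X$, $\bm W''$ and $\Pi$. This measure is $\sigma$-finite and invariant under the lattice $\Gamma$ of the design. Under $M$, each $y_s$ has intensity $u^{-2}\,du$ on $(0,\infty)$. In particular,
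\begin{equation}\label{eq:infinite}
M(y_0>0)=\infty.
\end{equation}
We write $P'$ and $E'$ for probability and expectation with respect to $\bm W'$, with $e$ held fixed.

Put $f^m_s:=y_s\psi(W'_s+W''_s+m\kappa(s))$, $m=0,1,2,\dots$. On the nonzero functions, the image of $M\otimes P'$ under $f^0$ is $\mu$. By \eqref{eq:insert} and \eqref{eq:far},
\begin{equation}\label{eq:shifted}
X_0\vee f_0^m=\Psi_n\big(\Pi_n,(\bm X\vee f^m)_{\Pi_n}\big)\qquad M\otimes P'\text{-a.e.}
\end{equation}
for $m=0$ and all $n$. The distributions of $\bm W'+m\kappa$ and $\bm W'$ are equivalent by the Cameron--Martin theorem, so \eqref{eq:shifted} holds for all $m$ and $n$.

Consider the sites at which the storm is visible or nearly so,
\[
V:=\{s\in\Pi:\ y_s\psi(W'_s+W''_s+1)>X_s\}.
\]
Given $m$, choose $n$ such that $m\kappa\le1$ outside $[-n,n]^k$. For $s\in\Pi_n\setminus V$ we then have $X_s\vee f_s^m=X_s$. For $s\in V$, the value $X_s\vee f_s^m$ is a function of $e$ and $W'_s$. By \eqref{eq:shifted}, $X_0\vee f_0^m$ is thus a function of $(e,V,\bm W'_V)$ for every $m$. On $\{y_0>0\}$ we have $f_0^m\to\infty$, and therefore
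\[
W'_0=\lim_{m\to\infty}\Big(\psi^{-1}\big((X_0\vee f_0^m)/y_0\big)-W''_0-m\kappa(0)\Big).
\]
So for $M$-a.e.\ $e$ with $y_0>0$, the variable $W'_0$ is $P'$-a.s.\ a function of $(V,\bm W'_V)$.

Put $V(R):=V\cap[-R,R]^k$ and
\[
K_R(e):=E'\Big(E'\big(W'_0\mid V(R),\bm W'_{V(R)}\big)^2\Big).
\]
By martingale convergence, $K_R\uparrow\kappa(0)$ a.e.\ on $\{y_0>0\}$. Now \eqref{eq:infinite} implies
\begin{equation}\label{eq:demand}
\int K_R\,dM\to_{R\to\infty}\infty.
\end{equation}

\emph{Step 3: The integrals in \eqref{eq:demand} are bounded.} For finitely many real numbers $a_v$, $v\in\Gamma$, we have
\[
\Var\Big(\sum_va_vW'_v\Big)=a\int_S\Big|\sum_va_ve^{\mathrm i\langle v,\omega\rangle}\Big|^2d\omega\le C\sum_va_v^2
\]
with a constant $C$. This follows from Parseval's identity, since $S$ is covered by finitely many period cells of the integrand.

For fixed $e$, apply Lemma \ref{lem:count} to $\bm W'$, the sets $F=\Gamma\cap Q_N$ and $F'=\Pi\cap[-R,N+R]^k$, and the random set $V\cap F'$. By Jensen's inequality, the summand belonging to $v\in F$ is at least $K_R$ evaluated at the environment as seen from $v$. Put
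\[
p_s:=P'\big(y_s\psi(W'_s+W''_s+1)>X_s\big).
\]
Then $E'(\abs{V\cap F'})=\sum_{s\in F'}p_s$ and $H(V\cap F')\le\sum_{s\in F'}h(p_s)$. Since $p+h(p)\le3\sqrt p$, integration with respect to the $\Gamma$-invariant measure $M$ yields
\begin{equation}\label{eq:supply}
\abs{\Gamma\cap Q_N}\int K_R\,dM\le24C\int\sum_{s\in F'}\sqrt{p_s}\,dM.
\end{equation}
With $J_s:=E'(\psi(W'_s+W''_s+1)^4)^{1/4}$, Markov's inequality gives
\[
\sqrt{p_s}\le\min\big(1,(y_sJ_s/X_s)^2\big).
\]
Since $\int_0^\infty\min(1,b^2u^2)u^{-2}\,du=2b$ and $E(1/X_s)=1$, we obtain for each fixed $s$
\[
\int\sqrt{p_s}\,dM\le2E(J_s)\le2E\big(\psi(W_0+1)^4\big)^{1/4}=:J<\infty.
\]
The function $p_s$ does not depend on $\Pi$, so the right hand side of \eqref{eq:supply} is at most $24CJE(\abs{F'})$. As $N\to\infty$, the ratio $E(\abs{F'})/\abs{\Gamma\cap Q_N}$ tends to the mean number $\vartheta<\infty$ of points of $\Pi$ in a period cell of $\Gamma$. Hence $\int K_R\,dM\le24CJ\vartheta$ for all $R$, which contradicts \eqref{eq:demand}.
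\end{proof}

A general Brown--Resnick field has generator $\exp(G_t-\Var(G_t)/2)$, where $\bm G$ is centered Gaussian with stationary increments. It is stationary, and its distribution depends only on the variogram, see \citet{ksh09}. The variogram can be written as
\[
\gamma(t)=E\big((G_t-G_0)^2\big)=\langle t,\Sigma t\rangle+\int\big|e^{\mathrm i\langle t,\omega\rangle}-1\big|^2\,\tau(d\omega),
\]
with a positive semidefinite matrix $\Sigma$ and a symmetric spectral measure $\tau$ on $\R^k\setminus\{0\}$.

\begin{cor}\label{cor:br}
The conclusion of Theorem \ref{the:negative} holds for every Brown--Resnick field whose spectral measure $\tau$ is not singular.
\end{cor}

\begin{proof}
We have $\tau\ge\beta^2\sigma$ for some $\beta>0$ and the uniform distribution $\sigma$ on some bounded symmetric set of positive volume. Let $\bm Y$ be the Brown--Resnick generator for the variogram $\gamma-2\beta^2(1-r)$. It is continuous because $\bm W$ is smooth. With the exponential $\psi$, the generator \eqref{eq:product} then has variogram $\gamma$.
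\end{proof}

We can now state the main result.

\begin{theorem}\label{the:dichotomy}
For a Gaussian-based SMSP on $\R^k$, $k\ge1$, the following are equivalent.
\begin{enumerate}[(i)]
\item The spectral measure $\sigma$ is singular.
\item The field has zero entropy.
\item For some, or equivalently every, lattice $L$, the past $L_-$ determines $\eta_0$.
\item For some, or equivalently every, lattice $L$, the set $L\setminus\{0\}$ determines $\eta_0$.
\item For some, or equivalently every, positive intensity, an independent homogeneous Poisson process determines the whole field.
\item For some design $\Pi$ and some $t$, the set $\Pi\setminus\{t\}$ determines $\eta_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:singular} shows that (i) implies (ii). By Lemma \ref{lem:entropy}, (ii) implies (iii), (iv) and (v) with `every'. Each of these with `some' implies (vi). Finally, (vi) implies (i) by Theorem \ref{the:negative} with $\bm Y\equiv1$.
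\end{proof}

\begin{rem}
A stationary Gaussian field on $\Z^k$ is the restriction of a smooth field with spectral measure on $[-\pi,\pi]^k$. The equivalence of (i)--(iv), with $L=\Z^k$, therefore covers discrete parameters as well. The conditions $\int1/f=\infty$ of Kolmogorov and $\int\log f=-\infty$ of Szeg\H{o} are both replaced by the condition that $f=0$ almost everywhere.
\end{rem}

\section{A sampling theorem for lattices}

\subsection*{Recovery of the storms}

We now recover a Gaussian-based field between the points of a lattice. This requires a condition that excludes aliasing. We assume that $\sigma$ has no atoms and that there is a Borel set $S$ with
\begin{equation}\label{eq:translates}
\sigma(S)=1,\qquad\sigma(S+w)=0\quad\text{for all }w\ne0.
\end{equation}

\begin{lemma}\label{lem:isotropic}
If $k\ge2$ and $\sigma$ is singular and rotation invariant with $\sigma(\{0\})=0$, then $\sigma$ has no atoms and satisfies \eqref{eq:translates}.
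\end{lemma}

\begin{proof}
The measure $\sigma$ is a mixture of uniform distributions on spheres of positive radius, so it has no atoms. The distribution of the radius is concentrated on a Lebesgue null set $S_0$, since otherwise $\sigma$ would not be singular. Put $S:=\{\omega:\abs\omega\in S_0\}$. If $\omega$ is uniform on such a sphere and $w\ne0$, then $\abs{\omega-w}$ has a density, because $k\ge2$. Hence $\sigma(S+w)=0$.
\end{proof}

Note that $\sigma(\{0\})=0$ if $r$ vanishes at infinity. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
\ell(z):=-\log\Phi(\psi^{-1}(z)),\qquad\lambda(z):=\frac{\varphi(\psi^{-1}(z))}{\Phi(\psi^{-1}(z))},\qquad z>0.
\]

\begin{lemma}\label{lem:peel}
Let $g=\ell$ or $g=\lambda$. For every $p>0$, the function $z^pg(z)$ is decreasing for large $z$. Almost surely, for every $j$,
\[
\sum_{i>j}g(x/U_i)=o\big(g(x/U_j)\big),\qquad x\to\infty.
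\]
\end{lemma}

\begin{proof}
The logarithmic derivative of $\varphi/\Phi$ at $b$ is at most $-b$. For $b>0$ the same then holds for $-\log\Phi(b)=\int_b^\infty\varphi/\Phi$. For $b=\psi^{-1}(z)$, the derivative $db/d\log z$ equals $b/\alpha$ or $1/\beta$. Thus $d\log g/d\log z\to-\infty$, which is the first claim. It implies
\[
\limsup_{x\to\infty}\sum_{i>j}\frac{g(x/U_i)}{g(x/U_j)}\le\sum_{i>j}(U_i/U_j)^p.
\]
The right hand side tends to zero as $p\to\infty$, since $\sum_iU_i^2<\infty$ a.s.
\end{proof}

The next proof isolates the first Wiener chaos by its spectral type. This device is classical in the ergodic theory of Gaussian processes, see \citet[Chapter 14]{cfs82}. High levels then separate the storms from one another.

\begin{theorem}\label{the:lattice}
Let $X_t=\max_iU_i\psi(W_t^{(i)})$ be Gaussian-based, where $\sigma$ has no atoms and satisfies \eqref{eq:translates}. Then for every lattice $L$, all $U_i$ and all $\bm W^{(i)}$ are a.s.\ measurable functions of $\bm\eta_L$.

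In particular, let $k\ge2$ and let $r$ be isotropic and vanish at infinity. If $\sigma$ is singular, every lattice determines the whole field. Otherwise no lattice determines $\eta_t$ at any point $t$ outside it.
\end{theorem}

\begin{proof}
We condition on $\bm U=(U_i)_{i\in\N}$. All conditional $L^2$-limits below are also limits in probability, so they preserve measurability with respect to $\bm\eta_L$ up to null sets. For $x\in\N$ put
\[
F(x):=P(X_0\le x\mid\bm U)=\exp\Big(-\sum_i\ell(x/U_i)\Big).
\]
This is a.s.\ positive, since each factor is positive and $\sum_iP(U_i\psi(W_0^{(i)})>x\mid\bm U)$ has mean $1/x$.

Expand $1\{X_s\le x\}=\prod_i1\{W_s^{(i)}\le\psi^{-1}(x/U_i)\}$ in Hermite polynomials of the independent variables $W_s^{(i)}$. Since $E(W_01\{W_0\le b\})=-\varphi(b)$, we get
\begin{equation}\label{eq:chaos}
1-\frac{1\{X_s\le x\}}{F(x)}=\Lambda_s(x)+R_s(x),\qquad\Lambda_s(x):=\sum_i\lambda(x/U_i)W_s^{(i)},
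\end{equation}
where $R_s(x)$ collects the terms of degree $m\ge2$. Terms of different degrees are uncorrelated, and the term of degree $m$ has a covariance function proportional to $r^m$. So the spectral measure of $\bm\Lambda(x)$ is $v_1\sigma$ and that of $\bm R(x)$ is $\sum_{m\ge2}v_m\sigma^{*m}$, with $v_m\ge0$ and $\sum_mv_m<\infty$.

\emph{Recovery of $\bm U$.} These spectral measures have no atoms. By the mean ergodic theorem, the averages of $1\{X_s\le x\}$ over $L\cap Q_N$ converge to $F(x)$. By Lemma \ref{lem:peel},
\[
-\log F(x)-\sum_{i<j}\ell(x/U_i)=(1+o(1))\,\ell(x/U_j).
\]
As $z\ell(z)$ is eventually decreasing, it follows that
\[
U_j=\lim_{x\to\infty}\frac{x}{\ell^{-1}\big(-\log F(x)-\sum_{i<j}\ell(x/U_i)\big)}.
\]
By induction, all $U_j$ are functions of $\bm\eta_L$.

\emph{Recovery of $\Lambda_t(x)$ for $t\in\R^k$.} For $m\ge2$ and every $w$, \eqref{eq:translates} gives
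\[
\sigma^{*m}(S+w)=\int\sigma(S+w-\omega)\,\sigma^{*(m-1)}(d\omega)=\sigma^{*(m-1)}(\{w\})=0.
\]
Let $L^*:=\{w:\langle s,w\rangle\in2\pi\Z\text{ for all }s\in L\}$, and let $S'$ be $S$ with all sets $S+w$, $w\in L^*\setminus\{0\}$, removed. Then $\sigma(S')=1$, and the sets $S'+w$, $w\in L^*$, are disjoint. Define $\chi(\omega):=e^{\mathrm i\langle t,\omega-w\rangle}$ on $S'+w$, and $\chi:=0$ elsewhere. This function is $L^*$-periodic. It equals $e^{\mathrm i\langle t,\cdot\rangle}$ a.e.\ with respect to $\sigma$, and it vanishes a.e.\ with respect to $\sigma^{*m}$, $m\ge2$.

By the theorems of Lusin and Stone--Weierstrass on $\R^k/L^*$, there are trigonometric polynomials $\chi_n(\omega)=\sum_{s\in L}a_{n,s}e^{\mathrm i\langle s,\omega\rangle}$ with $\abs{\chi_n}\le2$ that converge to $\chi$ in $L^2(\sum_{m\ge1}2^{-m}\sigma^{*m})$. The conditional mean squared difference between
\[
\sum_{s\in L}a_{n,s}\Big(1-\frac{1\{X_s\le x\}}{F(x)}\Big)
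\]
and $\Lambda_t(x)$ is, by \eqref{eq:chaos},
\[
v_1\int\abs{\chi_n-\chi}^2d\sigma+\sum_{m\ge2}v_m\int\abs{\chi_n}^2d\sigma^{*m}.
\]
It tends to zero by dominated convergence. Hence $\Lambda_t(x)$ is a function of $\bm\eta_L$.

\emph{Recovery of the $\bm W^{(j)}$.} Lemma \ref{lem:peel} gives the conditional $L^2$-limit
\[
W_t^{(j)}=\lim_{x\to\infty}\frac{\Lambda_t(x)-\sum_{i<j}\lambda(x/U_i)W_t^{(i)}}{\lambda(x/U_j)}.
\]
Induction on $j$ and continuity in $t$ complete the proof of the first assertion. The second follows from Lemma \ref{lem:isotropic} and Theorem \ref{the:negative}.
\end{proof}

\subsection*{Comparison with generalized max-linear models}

For a Gaussian-based field with $\sup_{s\in A}r(s-t)=1$, models with a single grid point already give $\ml(t,A)=0$. This follows from the bound $6E(|Z_t-\hat Z_t|)$ on the MSE in \citet{fz17}. There is no other case of vanishing error.

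\begin{prop}\label{prop:fail}
Let $\bm\eta$ have the generator \eqref{eq:product}, where $\bm Y\equiv1$ or $\psi$ is exponential. If $\sup_{s\in A}r(s-t)<1$, then $\ml(t,A)>0$.
\end{prop}

\begin{proof}
Let $t=0$ and choose $\rho\in(0,1)$ with $r\le\rho$ on $A$. Suppose that $\hat X_0\to X_0$ in probability along a sequence of models. Then $E(Z_0\vee\hat Z_0)\to1$ by \eqref{eq:fidi}, and so
\[
E\big(|Z_0-\hat Z_0|\big)=2E(Z_0\vee\hat Z_0)-2\to0.
\]
The distributions of $\bm W+r$ and $\bm W$ are equivalent. Hence, in probability,
\[
\max_ig_iY_{s_i}\psi(W_{s_i})\to Y_0\psi(W_0),\qquad\max_ig_iY_{s_i}\psi(W_{s_i}+r(s_i))\to Y_0\psi(W_0+1).
\]
For the exponential $\psi$ this yields $e^\beta Z_0\le e^{\beta\rho}Z_0$ a.s., which is false. For the power function and $\bm Y\equiv1$, take $\alpha$-th roots and use $g_i\le1$. This yields $(W_0+1)^+\le W_0^++\rho$ a.s., which is false on $\{W_0>0\}$.
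\end{proof}

\begin{exam}\label{exam:bessel}
Consider Gaussian-based fields in the plane whose correlation is proportional to $\abs t^{-\nu}J_\nu(\abs t)$, where $J_\nu$ is the Bessel function of order $\nu\ge0$.

For $\nu>0$ the spectral density is proportional to $(1-\abs\omega^2)^{\nu-1}$ on the unit disc and vanishes outside it. The Gaussian field is therefore determined by $\delta\Z^2$ whenever $\delta<\pi$. For the max-stable field, in contrast, $\opt(t,\delta\Z^2)>0$ for all $\delta>0$ and all $t\notin\delta\Z^2$.

For $\nu=0$ the spectral measure is uniform on the unit circle. Theorem \ref{the:lattice} and Proposition \ref{prop:fail} give
\[
0=\opt(t,\delta\Z^2)<\ml(t,\delta\Z^2),\qquad\delta>0,\quad t\notin\delta\Z^2.
\]
In fact $\ml(t,L\setminus\{t\})>0$ for every lattice $L$ and every $t$, although the field has zero entropy. The converse of Theorem \ref{the:maxlinear} is thus false.
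\end{exam}

\begin{exam}\label{exam:mixing}
Gaussian-based fields are not ergodic, but exact reconstruction is also compatible with mixing. Consider the planar Brown--Resnick field with variogram
\[
\gamma(t)=2\sum_{j=1}^\infty\big(1-J_0(\rho_j\abs t)\big),\qquad\rho_1=1,\quad\rho_j>0,\quad\sum_j\rho_j^2<\infty.
\]
It has continuous paths, since $1-J_0(z)\le z^2/4$. It is mixing, since $\gamma(t)\to\infty$ as $\abs t\to\infty$, see \citet{ks10} and \citet{dk18}.

We choose the $\rho_j$ inductively. The $n$-th partial sum $\gamma_n$ belongs to a Gaussian-based field with singular spectral measure. By Proposition \ref{prop:singular} there is $N_n$ such that this field satisfies
\begin{equation}\label{eq:stage}
H(\bm\xi_{\Z^2\cap Q_{N_n}})<N_n^2/n
\end{equation}
for the first $n$ levels in an enumeration of the positive rationals. The left hand side depends continuously on finitely many values of the variogram, and $0\le\gamma(t)-\gamma_n(t)\le\frac12\abs t^2\sum_{j>n}\rho_j^2$. So there is $\delta_n>0$ such that \eqref{eq:stage} also holds for $\gamma$ if $\sum_{j>n}\rho_j^2\le\delta_n$. Taking $\rho_{n+1}^2=2^{-n}\min(\delta_1,\dots,\delta_n)$ meets all these requirements. By subadditivity the resulting field has zero entropy.

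This mixing field is therefore determined by Poisson sites of any intensity. On the other hand, Proposition \ref{prop:fail} with $r(t)=J_0(\abs t)$ shows that $\ml(t,A)>0$ whenever $t$ has positive distance from $A$.
\end{exam}

\end{document}
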